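# WHEN DYNAMIC PROGRAMMING CAN COARSEN A CORRELATED HISTORY: SHALLOW SPECTRA, SEASONAL OBSTRUCTIONS, AND ONE EXCEPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task-aware temporal coarsening replaces an $H$-step history by $K$ contiguous band means. The bands are proposed by a dynamic program whose objective discards all covariance between bands. We ask for which histories this proposal is within a constant factor of optimal for every task, length and budget, and whether a different interval cost would enlarge that class. We answer both questions for all nondeterministic stationary histories. The proposal has a bounded approximation ratio exactly when, apart from a random level, the spectrum has a density whose log–log slope stays strictly between $-1$ and $1$, up to a multiplicative constant. This class contains long-memory histories with unbounded condition number. Arbitrary interval costs, allowed to use the whole covariance and the task geometry within the interval, add exactly one class: spectra comparable to that of differenced white noise. For fractional noise of order $d$, a suitable cost therefore exists if and only if $|d|<1/2$ or $d=-1$. Every seasonal spectral line defeats every such cost, and a line of period two added to white noise forces a loss of $\Omega(H^{1/3})$.

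## 1 INTRODUCTION

A model that keeps only $K$ band means of its history has to decide where to cut. Anonymous (2026) scores a partition $\mathcal P$ by an exact risk $J(\mathcal P;\Sigma,M)$, where $\Sigma$ is the history covariance and $M$ the task geometry. Since $J$ is not a sum over bands, that work minimizes a block-additive surrogate $\widetilde J$ by the recurrence of Fisher (1958) and Bellman (1961), and then refines the result locally. It proves that the surrogate is exact for diagonal and compound-symmetric covariances, and analyzes AR(1) histories with wide bands and regular tasks. It also observes that the size of the discarded covariance does not control fidelity. This leaves open which property of $\Sigma$ does, and whether a failure should be blamed on this surrogate or on interval costs in general.

Related inequalities appear in the localization of fractional Sobolev norms (Faermann, 2000; Bertoluzza, 2023) and in weighted Littlewood–Paley theory (Di Plinio et al., 2023). They give sufficient conditions for comparing a global quadratic form with a sum of local ones (see Appendix B). We need a converse, under a weaker hypothesis: an objective may be very inaccurate and still select a good partition. The paper makes three contributions:

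1. *Guarantee.* For the spectra we call shallow, $\widetilde J$ and $J$ agree up to constants, with no restriction on the task or on band widths.
2. *Converse.* For every other nondeterministic stationary history, the minimizer of $\widetilde J$ can be worse than the optimum by an arbitrarily large factor.
3. *All interval costs.* Changing the cost repairs exactly one further class of spectra. On that class a sorting rule suffices. The impossibility results use no complexity assumption.

## 2 Problem formulation: local rules for stationary histories

Let $(q_t)_{t\in\mathbb Z}$ be real, centered and weakly stationary, with spectral measure $d\mu=f\,d\theta/2\pi+d\mu_s$ on $(-\pi,\pi]$, where $\mu_s$ is singular. An integral without a stated measure is taken against $d\theta/2\pi$. Throughout, the history is **nondeterministic**: its one-step prediction variance $v_0=\exp\int\log f$ is positive. In particular, the covariance $\Sigma$ of $(q_1,\dots,q_H)$ is positive definite.

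Write $\hat g(\theta)=\sum_tg_te^{-it\theta}$ and $E(g)=\int|\hat g|^2d\mu$. Let $V_{\mathcal P}$ be the space of vectors constant on each band of $\mathcal P$. For $M=ww^\top$, the exact risk and the surrogate are

$$J(\mathcal P)=\min_{v\in V_{\mathcal P}}E(w-v),\qquad \widetilde J(\mathcal P)=\sum_{I\in\mathcal P}\min_{c}E\big((w-c)\mathbf 1_I\big).\tag{1}$$

Both extend linearly to all $M\succeq0$.

**Definition 1 (Local rule).** A *local rule* assigns to each interval $I$ a real cost that is an arbitrary function of $(I,M_{II},H,K,\mu)$. It returns a $K$-band partition of least total cost, breaking ties in an order independent of $M$. It has *ratio* $C_0$ if its output satisfies $J\le C_0\min_{|\mathcal P|=K}J(\mathcal P)$ for all $H$, $K$ and $M\succeq0$. It has *bounded ratio* if some finite $C_0$ works.

The surrogate dynamic program is a local rule. So is a program that truncates $\Sigma^{-1}$ instead of $\Sigma$, or one that reweights band costs according to their lengths.

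**Definition 2 (Two spectral classes).** The measure $\mu$ is *shallow* if $\mu_s=\lambda\delta_0$ for some $\lambda\ge0$ and, for some $A<\infty$ and $0\le a<1$, a version of $f$ satisfies

$$\frac{f(\theta)}{f(\xi)}\le A\max\left(\left|\frac\theta\xi\right|,\left|\frac\xi\theta\right|\right)^{a}\qquad(0<|\theta|,|\xi|\le\pi).\tag{2}$$

It is *differenced* if $\mu_s=0$ and $c_1\le f(\theta)/|1-e^{i\theta}|^2\le c_2$ almost everywhere, for constants $0<c_1\le c_2<\infty$.

Compound symmetry is the shallow case with $f$ constant. The model differenced history is $q_t=\varepsilon_t-\varepsilon_{t-1}$, with $\varepsilon$ white noise.

## 3 Classification of stationary histories

The first theorem concerns the original surrogate. All proofs are in Appendix A.

**Theorem 1 (When block truncation is reliable).** *The following are equivalent.*

- (a) *There is a constant $C$ with $C^{-1}\widetilde J\le J\le C\widetilde J$ for all $H$, $\mathcal P$ and $M\succeq0$.*
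- (b) *The surrogate dynamic program has bounded ratio.*
- (c) *The spectral measure is shallow.*

*Under (c), the constants in (a) and (b) depend only on $A$ and $a$.*

Direct comparison with white noise gives the ratio $\operatorname{cond}(\Sigma)^2$, which diverges with $H$ under long memory. Theorem 1 removes that dependence. Its guarantee also holds after any refinement that does not increase $J$.

**Theorem 2 (When any interval cost is reliable).** *Some local rule has bounded ratio if and only if the spectral measure is shallow or differenced.*

**Corollary 1.** *For fractional noise, $f=|1-e^{i\theta}|^{-2d}$ with $d<1/2$ and $\mu_s=0$, bounded ratio is attained as follows.*

| Order | By the surrogate | By some local rule |
|---|---|---|
| $-1/2<d<1/2$ | yes | yes |
| $-1<d\le-1/2$ | no | no |
| $d=-1$ | no | yes |
| $d<-1$ | no | no |

*No local rule has bounded ratio if $\mu$ has an atom at a nonzero frequency, or if $f$ or $1/f$ is essentially unbounded in every neighborhood of a nonzero frequency.*

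## 4 The exceptional rule and the seasonal obstruction

The *largest-jump rule* cuts after the $K-1$ lags with the largest values of $M_{tt}-2M_{t,t+1}+M_{t+1,t+1}$. It is local: the cost of $I$ is the sum of these values over $\{t,t+1\}\subset I$.

**Proposition 1 (The exception).** *For a differenced spectrum, the largest-jump rule has ratio $9c_2/c_1$, and the surrogate dynamic program has unbounded ratio.*

**Proposition 2 (One seasonal line).** *Let $q_t=\varepsilon_t+(-1)^tZ$, where $Z$ and the $\varepsilon_t$ are uncorrelated with unit variance. For every integer $j\ge1$ and every local rule, some task and budget at length $H=2j^3+4j$ force a loss of at least a factor $j/4$.*

The example shows the general mechanism. A local rule cannot tell whether the errors made in different bands add up or cancel. We give it a few spare cuts and a set of decoy positions on which to spend them. Whether it should abandon the decoys depends on the information it lacks.

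The converse turns this observation into an inequality. If a rule has bounded ratio, two tasks that it cannot distinguish have risks within a factor $O(\epsilon^{-1/2})$, once one of them is granted extra cuts numbering an $\epsilon$ fraction of the positions where they differ (Lemma 5). Outside the two classes, suitable pairs of tasks violate this bound.

## 5 Discussion

Among spectra with a density bounded away from zero, Theorems 1 and 2 describe the same class. In particular, for a history observed with additive white noise, redesigning the interval cost never turns an unbounded ratio into a bounded one.

**The classification is worst-case over tasks and uniform in $H$.** The obstruction from seasonality is consistent with the poor surrogate fidelity that Anonymous (2026) reports on Electricity, but it does not predict rank agreement for a particular fitted task. A steep spectrum can still behave well on such a task. The negative results concern local rules, and do not cover later refinement under $J$. We do not treat deterministic histories, and we do not claim that the exponent $1/3$ is sharp.

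## 6 Conclusion

Block truncation is reliable for all tasks exactly when the spectrum is shallow. Other interval costs extend this range only to the differenced spectra. For every remaining nondeterministic stationary history, a constant-factor method must go beyond local interval costs.

## A PROOFS

Intervals of lags are integer intervals. Write $e_\theta(t)=e^{it\theta}$. The Fejér mean $\sigma_n\mu(\theta)=E(e_\theta\mathbf 1_{[1,n]})/n$ converges to $f(\theta)$ almost everywhere, and we use the same notation for integrable functions. Complex Hermitian tasks are allowed: taking the real part preserves positive semidefiniteness, all risks, and equality of diagonal blocks.

### A.1 Shallow spectra

For $0<b<1$, put $[g]_X^2=\sum_{i\ne j\in X}|g_i-g_j|^2|i-j|^{-1-b}$. The first lemma is a discrete form of the classical fractional Hardy inequality.

**Lemma 1.** *If $g$ has mean $\bar g$ on $I=[1,n]$, then $\sum_{i\in I}i^{-b}|g_i-\bar g|^2\le C_b[g]_I^2$.*

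*Proof.* For $0\le k\le\ell=\lceil\log_2n\rceil$, let $I_k=I\cap[1,2^k]$, so $|I_k|\ge2^{k-1}$. Let $m_k$ be the mean of $g$ on $I_k$, and set

$$d_k^2=2^{-kb}\sum_{i\in I_k}|g_i-m_k|^2\le2^{-k(1+b)}\sum_{i,j\in I_k}|g_i-g_j|^2.$$

A pair $(i,j)$ occurs only when $2^k>|i-j|$, so $\sum_kd_k^2\le C[g]_I^2$. Jensen's inequality gives $|m_{k-1}-m_k|^2\le2\cdot2^{-k(1-b)}d_k^2$. Hence

$$2^{k(1-b)/2}|m_k-m_\ell|\le\sqrt2\sum_{l>k}2^{-(l-k)(1-b)/2}d_l.$$

The sum in the lemma is at most $C\sum_k(d_k^2+2^{k(1-b)}|m_k-m_\ell|^2)$. Young's convolution inequality bounds this by $C_b\sum_kd_k^2$. □

For a partition $\mathcal P$, let $\Pi_Ig=(g-\bar g_I)\mathbf 1_I$, where $\bar g_I$ is the mean on $I$. Define $Tg=(\Pi_Ig)_{I\in\mathcal P}$, with adjoint $T^*(g_I)=\sum_I\Pi_Ig_I$. Write $\|g\|_\omega^2=\int|\hat g|^2\omega$, and sum squared norms over the components of a tuple.

**Lemma 2.** *Under (2), the squared operator norms of $T$ and $T^*$ for $\|\cdot\|_f$ are at most $\Gamma=C_aA^2$.*

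*Proof.* Take $b=(1+a)/2$. By Parseval, $[g]_{\mathbb Z}^2\asymp\|g\|_{|\theta|^b}^2$. Lemma 1, applied from both ends of $I$, gives

$$[\Pi_Ig]_{\mathbb Z}^2=[g]_I^2+2\sum_{i\in I}|g_i-\bar g_I|^2\sum_{j\notin I}|i-j|^{-1-b}\le C_b[g]_I^2.$$

Summing over $I$ bounds $T$ for the weight $|\theta|^b$. A pair of lags meets at most two bands, so $[\sum_I\Pi_Ig_I]_{\mathbb Z}^2\le2\sum_I[\Pi_Ig_I]_{\mathbb Z}^2$, which bounds $T^*$. Duality bounds both for $|\theta|^{-b}$. These bounds extend by density to $L^2(|\theta|^{\pm b})$, where Fourier coefficients are continuous because $b<1$.

Let $\omega_s=\min(|\theta/s|^b,|s/\theta|^b)$. Split $g=g_0+g_1$ with $\hat g_0=\hat g\mathbf 1_{|\theta|\le s}$. Then

$$\|Tg\|_{\omega_s}^2\le2s^{-b}\|Tg_0\|_{|\theta|^b}^2+2s^b\|Tg_1\|_{|\theta|^{-b}}^2\le C_b\|g\|_{\omega_s}^2,$$

and likewise for $T^*$. Now integrate against $f(s)\,ds/s$, using

$$\frac{\log2}{4A}f(\theta)\le\int_0^\pi f(s)\omega_s(\theta)\frac{ds}s\le\frac{2A}{b-a}f(\theta).$$

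Both inequalities follow from (2), the first by restricting to $|\theta|/2\le s\le|\theta|$. □

*Proof of (c)⇒(a)⇒(b) in Theorem 1.* We have $E(g)\ge\|g\|_f^2$, with equality when $g$ sums to zero. Choosing band means in (1) gives $J\le\|T^*Tw\|_f^2\le\Gamma\|Tw\|_f^2$ and $\widetilde J\le\|Tw\|_f^2$. Since $T$ annihilates $V_{\mathcal P}$, Lemma 2 also gives $J\ge\|Tw\|_f^2/\Gamma$. Applied band by band, it gives the same lower bound for $\widetilde J$. Thus $\Gamma^{-1}\widetilde J\le J\le\Gamma^2\widetilde J$, and linearity extends this to every $M$. Finally, (a) implies (b) with ratio $C^2$. □

### A.2 What a local rule cannot distinguish

*Site* $t$ lies between lags $t$ and $t+1$. A *window* $\Omega$ is a translate of the sites $[0,H]$. Its endpoints always count as cuts, so a partition is specified by its set $U$ of uncut interior sites. A *run* of $U$ is a maximal interval in $U$, that is, the interior of a band.

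Observing band sums is equivalent to observing the partial sums $S_t=q_1+\dots+q_t$ at the cuts. Their precision form is

$$Q_\Omega(u)=(\nabla u)^*\Sigma^{-1}\nabla u,\qquad(\nabla u)_t=u_t-u_{t-1}.$$

By summation by parts and the Schur complement formula, a task $w$ with jumps $W_t=w_t-w_{t+1}$ has risk

$$R_\Omega(U;W)=W_U^*\big((Q_\Omega)_{UU}\big)^{-1}W_U=\sup_{\operatorname{supp}u\subset U}\frac{|\langle W,u\rangle|^2}{Q_\Omega(u)}.\tag{3}$$

We extend this linearly from $WW^*$ to matrices $N\succeq0$ indexed by sites. The risk increases with $U$. Let $\mathrm{Id}_X$ be the identity on $X$, extended by zero. Two matrices *agree on runs* if their principal submatrices on each run coincide.

**Lemma 3 (Common output).** *Suppose a local rule has ratio $C_0$ on $\Omega$, and $N,N'\succeq0$ agree on the runs of $U$. For every $k\le|U|$, one $k$-subset of $U$ is within a factor $C_0$ of the best $k$-subset of $U$ for both $N$ and $N'$.*

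*Proof.* Let $\mathcal P$ be the partition given by $U$. Let $\Psi$ map $\delta_t$, for $t\in U$, to the indicator of the lags from the start of its band through $t$. Put

$$M=\Psi N\Psi^\top+\beta\sum_{I\in\mathcal P}\mathbf 1_I\mathbf 1_I^\top,$$

and define $M'$ likewise. Use the budget $H-k$. A refinement of $\mathcal P$ with uncut set $V$ has risks $R_\Omega(V;N)$ and $R_\Omega(V;N')$. Since $\Sigma\succ0$, the risk of any other partition tends to infinity with $\beta$. For large $\beta$, both outputs are therefore refinements. But $M_{II}=M'_{II}$ for $I\in\mathcal P$, so every refinement has the same total cost under both tasks. The outputs coincide. □

### A.3 The two explicit histories

*Proof of Proposition 1.* By (1), both objectives lie between $c_1$ and $c_2$ times their values $J_0,\widetilde J_0$ for $f=|1-e^{i\theta}|^2$. In that case $E(g)=\sum_{t=0}^H|g_t-g_{t+1}|^2$, with $g_0=g_{H+1}=0$. The jumps of $w-v$ at the $K+1$ cuts are free, except that all jumps must sum to zero. Write $M=\sum_rw_rw_r^\top$, and let $W_t$ be the vector of jumps of the $w_r$ at $t$. With $e(U)=\sum_{t\in U}|W_t|^2$,

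$$J_0(U)=e(U)+\frac1{K+1}\Big|\sum_{t\in U}W_t\Big|^2,\qquad\widetilde J_0(U)=e(U)+\frac12\sum_{\text{runs }I}\Big|\sum_{t\in I}W_t\Big|^2.$$

The largest-jump rule returns a minimizer $U$ of $e$. Any competitor $V$ has $|U\triangle V|\le2K$, so

$$\Big|\sum_UW_t\Big|^2\le2\Big|\sum_VW_t\Big|^2+4K\big(e(U)+e(V)\big).$$

Hence $J_0(U)\le9J_0(V)$.

Suppose the surrogate had bounded ratio. As in Lemma 3, force an uncut set consisting of two runs of $j^3$ sites and a set $B$ of $2j$ isolated sites. Allow $2j$ further cuts. Let $W$ equal $1$ on the first run and $-1$ on the second, and take $N=WW^\top+j^4\mathrm{Id}_B$.

Cutting $B$ gives $J_0=2j^3$ and $\widetilde J_0\ge j^6$. Cutting each long run at $j$ evenly spaced sites gives $\widetilde J_0=O(j^5)$. For large $j$ the surrogate minimizer therefore leaves a site of $B$ uncut, and has $J_0\ge j^4$. This contradicts bounded ratio. □

*Proof of Proposition 2.* Start from $p=j^3$ bands of length two, with midpoints $X$, followed by $j$ bands of length four, with midpoints $B$. Allow $j$ further cuts, and apply Lemma 3 to

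$$N=\mathbf 1_X\mathbf 1_X^\top+j^4\mathrm{Id}_B,\qquad N'=\mathrm{Id}_X+j^4\mathrm{Id}_B.$$

Given the initial band sums, the residuals at $X$ are $\eta_k-Z$, with uncorrelated $\eta_k$ of variance $1/2$. Those at $B$ have variance $1$. Cutting $B$ thus gives risk at least $j^6$ for $N$ and at most $2j^3$ for $N'$. Cutting $j$ sites of $X$, and estimating $-Z$ by their average, gives risk at most $p^2/(2j)+j^5=3j^5/2$ for $N$.

If the common output cuts all of $B$, it loses a factor $2j/3$ on $N$. Otherwise its risk for $N'$ is at least $j^4/2$, because white noise alone leaves variance at least $1/2$ at an uncut site. It then loses a factor $j/4$. □

### A.4 From decisions to inequalities

**For the rest of Appendix A, some local rule has ratio $C_0$.** Normalize $\operatorname{Var}q_t=1$. Implied constants depend only on $\mu$ and $C_0$. Set

$$\phi=\frac{|1-e^{i\theta}|^2}{f},\qquad F=\frac1\phi.$$

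If $U\subset[1,n-1]$ and $\Omega\supset[0,n]$, the vector $e_\theta\mathbf 1_{[1,n]}/(1-e^{i\theta})$ has jumps $e_\theta$ on $U$. Therefore

$$R_\Omega(U;e_\theta)\le n\,\sigma_n\mu(\theta)/|1-e^{i\theta}|^2.\tag{4}$$

**Lemma 4 (Spectral floor).** *The function $\phi$ is essentially bounded.*

*Proof.* Take $H=4k$. Let $U_1$ and $U_2$ be the first and last $k$ odd sites. Let $N$ be the direct sum of $e_\theta e_\theta^*$ on $U_1$ and the identity on $U_2$, and let $N'$ reverse the roles. The common output of size $k$ contains a set $X$ of at least $k/2$ sites from one half, say $U_2$.

The determinant of $((Q_\Omega)_{XX})^{-1}$ is $\det\Sigma$ divided by the covariance determinant of the band sums for the uncut set $X$. We have $\det\Sigma\ge v_0^H$. The bands have length at most two, so Hadamard's inequality bounds the denominator by $4^H$. By the arithmetic–geometric mean inequality, the output has $N$-risk at least $\frac k2(v_0/4)^8$.

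By (4), the competitor $U_1$ has $N$-risk at most $2k\,\sigma_{2k}\mu(\theta)/|1-e^{i\theta}|^2$. Letting $k\to\infty$ gives $F\gtrsim1$ almost everywhere. □

For finitely supported $u$, put $Q(u)=\int|\hat u|^2\phi\lesssim\|u\|_2^2$. We have $Q_\Omega(u)=\sup_g|\langle g,\nabla u\rangle|^2/E(g)$, with $g$ supported on the lags of $\Omega$. In $L^2(\mu)$ this functional is represented by $\widehat{\nabla u}/f$, set to zero on a null set carrying $\mu_s$. Trigonometric polynomials are dense there, so $Q_\Omega(u)\uparrow Q(u)$ as $\Omega\uparrow\mathbb Z$.

For finite $U$, define $R(U;\cdot)$ by (3) with $Q$ in place of $Q_\Omega$. Then $R_\Omega\downarrow R$. Cauchy–Schwarz gives

$$R(U;W)\le\int|\hat Z|^2F\quad\text{for every finitely supported }Z\text{ equal to }W\text{ on }U.\tag{5}$$

**Lemma 5 (Transfer).** *Let $N,N'\succeq0$ be supported on $U$ and coincide on $(U\setminus X)\times(U\setminus X)$, where $X\subset U$ and $|X|\le m$. Let $0<\epsilon\le1$.*

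*(i) Let $B$ be a set of $m$ interior sites of $\Omega$ outside $U$. Suppose $N,N'$ agree on the runs of $U\cup B$, and $R_\Omega(U\cup B;\delta_t)\le\kappa$ for $t\in B$, with $\kappa\ge1$. Then some $U'\subset U$ has $|U\setminus U'|\le\epsilon m$ and*

$$R_\Omega(U';N)\lesssim\sqrt{\kappa/\epsilon}\;R_\Omega(U\cup B;N').$$

*(ii) If $N,N'$ agree on the runs of $U$, some $U'\subset U$ has $|U\setminus U'|\le\epsilon m$ and $R(U';N)\lesssim\epsilon^{-1/2}R(U;N')$.*

*Proof.* (i) Put $r=R_\Omega(U\cup B;N')$. If $r=0$, both matrices vanish, so assume $r>0$. For $V\subset U\cup B$, write $x(V)=R_\Omega(V;N)$ and $y(V)=R_\Omega(V;\mathrm{Id}_B)$. Then

$$|V\cap B|/\|\phi\|_\infty\le y(V)\le\kappa m.$$

Let $V_\tau\subset U\cup B$ be the common output of size $|U|$ for $N+\tau\mathrm{Id}_B$ and $N'+\tau\mathrm{Id}_B$. For the second task, compare it with $U$. For the first, compare it with any set of the same size that avoids $X$. This gives

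$$y(V_\tau)\le C_0r/\tau,\qquad x(V_\tau)\le C_0(r+\tau\kappa m).$$

Now use $V_\tau$ as a competitor at another weight $\tau'$:

$$x(V_{\tau'})\le C_0\big(x(V_\tau)+\tau'y(V_\tau)\big)\le C_0^2\big(r+\tau\kappa m+r\tau'/\tau\big).$$

Choose $\tau=r/(m\sqrt{\kappa\epsilon})$ and $\tau'=C_0\|\phi\|_\infty r/(\epsilon m)$, and let $U'=V_{\tau'}\cap U$. Then $|U\setminus U'|=|V_{\tau'}\cap B|\le\epsilon m$, and $x(U')\le x(V_{\tau'})\lesssim r\sqrt{\kappa/\epsilon}$.

(ii) Choose the sites of $B$ far from $U$ and from each other. Each is next to a cut, so $\kappa=1$ is admissible. The Fourier coefficients of $\phi$ tend to zero, so $R(U\cup B;N')\to R(U;N')$ as the separations grow. Hence $R_\Omega(U\cup B;N')\le2R(U;N')$ for suitable $B$ and $\Omega$. Apply (i) and $R\le R_\Omega$. □

Maurey's sampling argument (Pisier, 1981) removes the dependence on support size.

**Lemma 6 (Dense tasks).** *Let $L\ge1$ be an integer.*

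*(i) Let $W$ be supported in a run $I$ of $U$, with $R(I;\delta_t)\le\nu$ on its support. Then*

$$R(U;W)\lesssim\sqrt L\,\big(R(I;W)+\nu\|W\|_1^2/L\big).$$

*(ii) Let $U=[1,pn]\setminus n\mathbb Z$, with runs $I_1,\dots,I_p$, and suppose $R(U;\delta_t)\le\nu$ on $U$. Put $R^+(V;W)=R(V;W)$ and $R^-(V;W)=\sum_jR(V;W\mathbf 1_{I_j})$. For each $\theta$ and each choice of sign, some $U'\subset U$ has $|U\setminus U'|\le p/2$ and*

$$R^\pm(U';e_\theta)\lesssim\sqrt L\,\big(R^\mp(U;e_\theta)+\nu pn^2/L\big).$$

*Proof.* Let $W^\circ$ be the average of $m$ independent copies of $\|W\|_1(W_t/|W_t|)\delta_t$, with $t$ drawn proportionally to $|W_t|$. It has mean $W$ and at most $m$ nonzero entries. If $\mathcal A$ is a positive semidefinite form with $\mathcal A(\delta_t)\le\nu$ on the support of $W$, then

$$0\le\mathbb E\mathcal A(W^\circ)-\mathcal A(W)=\mathbb E\mathcal A(W^\circ-W)\le\nu\|W\|_1^2/m.\tag{6}$$

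(i) First suppose $W$ has at most $L$ nonzero entries. Extend $u=(Q_{II})^{-1}W$ by zero. Then $Q_{UU}u=W+Z$, with $Z$ supported off $I$, and $R(U;W+Z)=Q(u)=R(I;W)$. Apply Lemma 5(ii) to

$$N=WW^*+ZZ^*,\qquad N'=(W+Z)(W+Z)^*,$$

with $X=\operatorname{supp}W$, $m=L$ and $\epsilon=1/(2L)$. No site is removed, so $R(U;W)\lesssim\sqrt L\,R(I;W)$. For general $W$, apply this to $W^\circ$ with $m=L$ and use (6).

(ii) Take $W=e_\theta\mathbf 1_U$ and $m=Lp$. By (6), some realization has $(R^++R^-)(U;W^\circ-W)\le2\nu pn^2/L$. Apply Lemma 5(ii), with $\epsilon=1/(2L)$, to $W^\circ W^{\circ*}$ and its block-diagonal part, in either order. The triangle inequality and monotonicity in $U$ replace $W^\circ$ by $W$ on both sides. □

### A.5 The singular part

**Lemma 7.** *The measure $\mu_s$ is supported at $0$.*

*Proof.* Let $k_H(\theta)=e_\theta^*\Sigma^{-1}e_\theta/H$. Since $\Sigma=\int e_\theta e_\theta^*\,d\mu$, we have $\int k_H\,d\mu=1$. Cauchy–Schwarz gives $k_H\ge1/\sigma_H\mu$, so Fatou's lemma gives $\liminf\int k_Hf\ge1$. Thus $\int k_H\,d\mu_s\to0$, and $\liminf k_H=0$ holds $\mu_s$-almost everywhere. Suppose this happens at some $\theta\ne0$.

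For arbitrarily large $n$ there is a sequence $0=t_0<t_1<\cdots$ with gaps in $[2,n]$ and $|e^{it_j\theta}-1|\le2\pi/n$. If $\theta/2\pi$ is rational, use multiples of its denominator. Otherwise take consecutive continued-fraction denominators $n'<n$ of $\theta/2\pi$. Steps of these lengths change the phase in opposite directions, each by less than $2\pi/n$. Always take a step directed toward phase zero.

Fix $n$. Take $\Omega=[0,t_{3m}]$, and let $U$ contain all sites other than the $t_j$. Because $Hk_H$ is nondecreasing, $Q_\Omega(e_\theta)=o(m)$ along a sequence $m\to\infty$. Put

$$X=\{t_{3j}+1:0\le j<m\},\qquad B=\{t_{3j+2}:0\le j<m\}.$$

The tasks $N=\mathbf 1_X\mathbf 1_X^\top$ and $N'=\mathrm{Id}_X$ agree on the runs of $U\cup B$. Each site of $X$ follows a cut, so $R_\Omega(U\cup B;N')\le m$.

A site of $B$ lies in a band of length at most $2n$. Subtracting the band mean from its step task gives a vector $g$ with $\hat g(0)=0$ and $|\hat g(\xi)|\lesssim\min(n,1/|\xi|)$. By dominated convergence we may take $\kappa=\kappa_n=o(n^2)$. Lemma 5(i), with $\epsilon=n^{-2}$, gives a set $U'$ with

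$$R_\Omega(U';\mathbf 1_X)\lesssim mn\sqrt{\kappa_n}.$$

Test (3) with $u=(e_\theta-1)\mathbf 1_{U'}$. On $\Omega$ it differs from $e_\theta-1$ by a vector of squared norm $O(m/n^2)$. Since $Q_\Omega$ annihilates constants, $Q_\Omega(u)\lesssim m/n^2+o(m)$. At each site of $X\cap U'$, the value of $u$ is within $2\pi/n$ of $e^{i\theta}-1$. For large $n$, and then large $m$ in the sequence, this gives $R_\Omega(U';\mathbf 1_X)\gtrsim|e^{i\theta}-1|^2mn^2$. That contradicts $\kappa_n=o(n^2)$. □

### A.6 The integrable case

**Lemma 8.** *If $\int F<\infty$, then $\mu$ is differenced.*

*Proof.* *(1) The density.* Use the grid of Lemma 6(ii). By (5), we may take $\nu=\int F$, and

$$R^-(U;e_\theta)\le p\int\Big|\sum_{t=1}^{n-1}e^{it(\theta-\xi)}\Big|^2F(\xi).$$

The integral is $o(n^2)$ uniformly in $\theta$, as one sees by splitting it at distance $n^{-1/2}$ from $\theta$. Given $L$, choose $n\ge3$ so that it is at most $n^2/L$. Lemma 6(ii) gives $R(U';e_\theta)\lesssim pn^2/\sqrt L$.

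The vector $e_\theta\mathbf 1_{U'}$ differs from $e_\theta\mathbf 1_{[1,pn]}$ on at most $3p/2$ sites. Testing with it gives

$$R(U';e_\theta)\ge\frac{(pn/2)^2}{2pn\,\sigma_{pn}\phi(\theta)+3p\|\phi\|_\infty}.$$

Letting $p\to\infty$, we obtain $2n\phi(\theta)+3\|\phi\|_\infty\gtrsim\sqrt L$ almost everywhere. A large fixed $L$ shows that $\phi$ is bounded away from zero. With Lemma 4, $\phi\asymp1$.

*(2) The atom.* By Lemma 7, $\mu_s=\lambda\delta_0$. Suppose $\lambda>0$. Let $m=2L$, let $h$ be large compared with $L^2$, and take

$$\Omega=[0,2h],\qquad B=\{1,3,\dots,2m-1\},\qquad U=[2m+1,2h-1]\setminus\{h\}.$$

Put $W^\pm=\mathbf 1_{[h+1,h+L]}\pm\mathbf 1_{[h-L,h-1]}$. The vector

$$Z=W^--\frac{L(L+1)}{2h}(\delta_{2h}-\delta_0)$$

has zero sum and zero first moment. The atom therefore does not contribute to $\operatorname{Var}\sum_tZ_tS_t=\int|\hat Z|^2F\lesssim L$. Hence $R_\Omega(U\cup B;W^-)\lesssim L$. Lemma 5(i), with $\kappa=1$ and $\epsilon=1/(2m)$, gives $R_\Omega(U;W^+)\lesssim L^{3/2}$.

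Since $\Sigma\succeq\lambda\mathbf 1\mathbf 1^\top$, the sequence $t/h$ has $Q_\Omega\le1/(\lambda h^2)$. It differs from $u=(t/h)\mathbf 1_U$ by a vector of bounded norm, so $Q_\Omega(u)\lesssim1$. As $\langle W^+,u\rangle=2L$, we get $R_\Omega(U;W^+)\gtrsim L^2$. This is a contradiction for large $L$. □

### A.7 The nonintegrable case

Assume now that $\int F=\infty$, and define

$$G(x)=\int\min(1,x^2\theta^2)F(\theta),\qquad\bar\phi(\theta)=\frac{|\theta|}{G(1/|\theta|)},\qquad\bar\phi(0)=0.$$

The function $G$ is finite, continuous and nondecreasing, and $G(x)/x^2$ is nonincreasing. We show that $G$ grows regularly and that $\phi\asymp\bar\phi$.

Two facts are used repeatedly. First, if $t\in U$ lies within distance $n$ of a site $s\notin U$, then (5) with $Z=\delta_t-\delta_s$ gives

$$R(U;\delta_t)\le4G(n).\tag{7}$$

Second, for a nonempty finite set $Y$ and finitely supported $W$,

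$$\lim_{r\to\infty}R([-r,r]\setminus Y;W)=\min\Big\{\int|\hat Z|^2F:\ Z=W\text{ off }Y,\ \sum_tZ_t=0\Big\}.\tag{8}$$

The inequality $\le$ is (5). For the reverse, the limit is the squared $Q$-norm of $\langle W,\cdot\rangle$ on finitely supported sequences vanishing on $Y$. A norm-preserving extension to all finitely supported sequences has the form $\langle Z,\cdot\rangle$, with $Z=W$ off $Y$. By the Riesz representation in $L^2(\phi)$, its squared norm is $\int|\hat Z|^2F$. Finiteness forces $\hat Z(0)=0$, because $F$ is integrable away from $0$ but not near it.

**Lemma 9 (Regular growth).** *There are $\Lambda>1$ and $a\in(0,1)$ such that*

$$G(x)\lesssim\int_{1/\Lambda\le x|\theta|\le\Lambda}\min(1,x^2\theta^2)F\qquad(x\ge1),\tag{9}$$

$$r^{1-a}\lesssim G(rx)/G(x)\lesssim r^{1+a}\qquad(r\ge1,\ x\ge1/\pi).\tag{10}$$

*Proof.* Apply Lemma 6(i) with $U=[-r,r]\setminus\{0\}$, $I=[1,r]$ and $W=\mathbf 1_{[1,n]}$. By (8), the left side tends to

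$$\int\Big|\sum_{t=1}^n(e^{-it\theta}-1)\Big|^2F\gtrsim n^2G(n).$$

Here the sum has modulus $\gtrsim n\min(1,n|\theta|)$: use its imaginary part for $n|\theta|\le\pi/2$ and its real part otherwise.

On the right side, use (7), and use (5) with $Z=W-2W(\cdot+n)+W(\cdot+2n)$. Since $|\hat Z|\le\min(n,\pi/|\theta|)\,|1-e^{in\theta}|^2$, we obtain

$$G(n)\lesssim\sqrt L\int\min\big((n\theta)^4,(n\theta)^{-2}\big)F+G(n)/\sqrt L.$$

Fix $L$ large enough to absorb the last term. Rounding extends the resulting inequality to real $x\ge1$. Outside the range in (9), its kernel is at most $\Lambda^{-2}\min(1,x^2\theta^2)$. Inside, it is at most $\min(1,x^2\theta^2)$. A large $\Lambda$ proves (9).

On the range in (9), the integrands of $G(x/2\Lambda)$ and of $G(2\Lambda x)/(2\Lambda)^2$ are at most a quarter of the integrand of $G(x)$. Elsewhere they do not exceed it. Both quantities are thus at most $(1-c)G(x)$ for a fixed $c>0$. Iteration and the two monotonicity properties give (10). □

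**Lemma 10 (Upper bound).** *Almost everywhere, $\phi\lesssim\bar\phi$.*

*Proof.* *(1) One band.* Let $I=[1,n-1]$, and apply (8) to $W=\mathbf 1_I$ and $Y=\{0,n\}$. By reflection symmetry and convexity, the minimum is attained at $Z_n=\mathbf 1_I-\frac{n-1}2(\delta_0+\delta_n)$. This vector satisfies

$$|\hat Z_n(\theta)|\ge(n-1)|\cos(n\theta/2)|-\pi/|\theta|.$$

Fix an integer $n_0\ge8\pi\Lambda$. Since $\max(|\cos y|,|\cos2y|)\ge1/2$, at each $|\theta|\ge8\pi/n_0$ one of $n\in\{n_0,2n_0\}$ has $|\hat Z_n(\theta)|\ge n/8$. By (9) at $x=n_0/(8\pi\Lambda)$, one of these two lengths satisfies $\int|\hat Z_n|^2F\gtrsim n^2G(n)$. Fix that length.

Lemma 6(i), with (7) and a large fixed $L$, now gives $R(I;\mathbf 1_I)\gtrsim n^2G(n)$. By (7) and the triangle inequality, $R(I;e_\theta-1)\le4n^4\theta^2G(n)$. Hence there is a constant $c>0$ with

$$R(I;e_\theta)\gtrsim n^2G(n)\qquad(|\theta|\le c/n_0).$$

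*(2) Many bands.* Apply Lemma 6(ii) with $R^-$ on the left. At least $p/2$ runs survive intact in $U'$, so

$$pn^2G(n)\lesssim\sqrt L\,\big(R(U;e_\theta)+pn^2G(n)/L\big).$$

Absorb the last term, apply (4), and let $p\to\infty$. This gives $F(\theta)\gtrsim n_0G(n_0)$ for almost every $|\theta|\le c/n_0$. Taking $n_0=\lfloor c/|\theta|\rfloor$ proves the claim near zero. Lemma 4 covers the remaining frequencies. □

**Lemma 11 (Lower bound).** *Almost everywhere, $\phi\gtrsim\bar\phi$.*

*Proof.* Fix $\theta\in(0,\pi]$ at which the Fejér means of $\phi$ converge to $\phi(\theta)$. Let $n_0=\lceil1/\theta\rceil$, so $n_0\theta\in[1,\pi]$. Let $L\ge13$ be an integer. The implied constants below do not depend on $L$ or $\theta$.

*(1) Two frequencies that agree on a grid.* Dirichlet's approximation theorem gives $n=kn_0$, with $1\le k\le L$, and a frequency $\xi$ such that

$$e^{in\xi}=e^{in\theta},\qquad|\xi|\le2\pi/(Ln).$$

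Necessarily $k\ge2$, so $n_0|\xi|<1/4$. The sequence $v=e_\theta-e_\xi$ vanishes on $n\mathbb Z$, and $|v|\asymp1$ on $X=\{jn+n_0:0\le j<p\}$.

Let $U=[1,pn]\setminus n\mathbb Z$ and $W=v\mathbf 1_X$. Apply Lemma 5(ii) to $WW^*$ and its diagonal, with $m=p$ and $\epsilon=1/L$. By (7), there is a set $Y\subset U$ with

$$|Y|\le p/L,\qquad R(U\setminus Y;W)\lesssim\sqrt L\,pG(n_0).\tag{11}$$

*(2) A test vector vanishing on $Y$.* Convolve the indicator of the $2n_0$-neighborhood of $Y$ twice with the uniform distribution on $[-n_0,n_0]$, and call the result $\chi$. Then $0\le\chi\le1$, $\chi=1$ on $Y$, and $\chi$ is supported within $4n_0$ of $Y$. Both $\chi$ and $v$ have $i$-th differences $O(n_0^{-i})$ for $i=0,1,2$. The vector $u=v(1-\chi)\mathbf 1_{[1,pn]}$ is supported in $U\setminus Y$. Each point of $Y$ affects at most five sites of $X$, so $\langle W,u\rangle\gtrsim p$.

*(3) Its energy.* The monotonicity properties of $G$ give $\bar\phi(\zeta)\le\bar\phi(1/n_0)(1+n_0^4\zeta^4)$. By Lemma 10,

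$$Q(v\chi)\lesssim\frac{\|v\chi\|_2^2+n_0^4\|\nabla^2(v\chi)\|_2^2}{n_0G(n_0)}\lesssim\frac{|Y|}{G(n_0)}\le\frac p{LG(n_0)}.$$

The part of $v\chi$ outside $[1,pn]$ has energy $O(n_0)$, independently of $p$. By Lemma 10 and continuity of $\bar\phi$,

$$\limsup_{p\to\infty}p^{-1}Q(e_\xi\mathbf 1_{[1,pn]})\lesssim n\bar\phi(\xi)\lesssim\frac1{LG(n_0)}.$$

Finally, $p^{-1}Q(e_\theta\mathbf 1_{[1,pn]})\to n\phi(\theta)$. Testing (11) with $u$ and letting $p\to\infty$ gives

$$n\phi(\theta)+\frac1{LG(n_0)}\gtrsim\frac1{\sqrt L\,G(n_0)}.$$

Fix $L$ large. Since $n\le Ln_0$, it follows that $\phi(\theta)\gtrsim1/(n_0G(n_0))\asymp\bar\phi(\theta)$. Negative frequencies follow by symmetry. □

### A.8 Completion of the proofs

*Proof of Theorem 2.* Sufficiency follows from §A.1 and Proposition 1. Conversely, suppose a local rule has bounded ratio. If $\int F<\infty$, Lemma 8 shows that $\mu$ is differenced. Otherwise Lemmas 10 and 11 give

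$$f(\theta)\asymp\theta^2/\bar\phi(\theta)=|\theta|\,G(1/|\theta|).$$

By (10), a version of $f$ satisfies $r^{-a}\lesssim f(\theta/r)/f(\theta)\lesssim r^a$ for all $r\ge1$, which is (2). With Lemma 7, $\mu$ is shallow. □

*Proof of (b)⇒(c) in Theorem 1.* The surrogate dynamic program is a local rule, so $\mu$ is shallow or differenced by Theorem 2. Proposition 1 excludes the second case. □

*Proof of Corollary 1.* Fractional noise has $f\asymp|\theta|^{-2d}$. This is shallow exactly when $|2d|<1$, and differenced exactly when $d=-1$. In both classes there is no atom away from zero, and $f$ and $1/f$ are locally bounded there. □

## B Related work and positioning

**Temporal coarsening.** The risk, the surrogate and the question of surrogate fidelity come from Anonymous (2026). That paper's compound-symmetry theorem gives exact equality for one family of shallow spectra. Its AR(1) theorem gives an asymptotic constant under conditions on the task and the band widths. Theorem 1 is less precise about constants, but holds for all tasks and partitions and identifies the full class. We know of no earlier classification for this surrogate or for general interval costs.

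**Localization of fractional norms.** Splitting inequalities over subdomains are established tools in boundary element analysis (Ainsworth et al., 1999; Tran, 2020). Faermann (2000) and Bertoluzza (2023) localize fractional norms under orthogonality conditions, using overlapping patches. Section A.1 adapts ideas from this literature and uses standard interpolation with a function parameter. We claim no new technique there. The main new content is the converse, together with the exceptional class.

**Square functions over arbitrary intervals.** The quantity $\sum_I\|g\mathbf 1_I\|_f^2$ is the squared $L^2(f)$ norm of Rubio de Francia's square function. It is controlled by $\|g\|_f^2$ for the weights $|\theta|^{-\alpha}$ with $0<\alpha<1$ (Rubio de Francia, 1989), and for even decreasing $A_1$ weights (Di Plinio et al., 2023), both results being stated on the line. The bound fails for general $A_1$ weights (Shakhmurov & Shahmurov, 2026; Król, 2026). Theorem 1 concerns a two-sided comparison modulo band constants, for which the admissible measures can be described completely.

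**Prediction theory.** Stein (2002) gives sufficient spectral conditions under which nearby observations screen off distant ones in kriging. Lemma 6(i) is a screening inequality of a different origin, since it is deduced from the existence of an approximation algorithm. The limit $Q_\Omega\uparrow Q$ is the duality behind Kolmogorov's interpolation formula. The first paragraph of the proof of Lemma 7 is an elementary part of the theory of Christoffel functions (Máté et al., 1991).
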